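# QAOA States Are Flat up to Polynomial Depth on the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Value-at-Risk (CVaR) was introduced into variational quantum optimization to reward the best samples of a trial state. In the experiments that accompanied it, QAOA seldom sampled an optimal solution, and it was conjectured that having few parameters makes its states "flat". We prove flatness for the Sherrington–Kirkpatrick model, the standard random quadratic binary optimization problem, up to depth polynomial in the number of qubits $n$. With high probability over the instance, depth-$p$ QAOA gives every bitstring probability at most $\exp(-n/\mathrm{poly}(p,\Gamma))$, where $\Gamma$ bounds the total cost angle. The bound holds for all such angles at once, so it survives any training procedure. For bounded angles it applies up to depth $n^{1/30}$. We deduce a polynomial lower bound on the depth needed to approach the optimum, in mean or in CVaR. The proof rests on a finite-size inequality that dominates the disorder-averaged circuit by independent spin–boson systems, at a cost of only $n^{O(p^2)}$.

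## 1 Introduction

The Quantum Approximate Optimization Algorithm (QAOA) [1] is used as a sampler: one measures a trained state many times and keeps the best string. Barkoutsos, Nannicini, Robert, Tavernelli and Woerner [2] therefore proposed training on the CVaR of the sampled cost. They found that QAOA reached much smaller overlaps with the optimum than a variational form with linearly many parameters, and they attributed this to flat amplitudes. Their bound, Proposition 7.1 of [2], is informative when almost all strings have the same cost. It says nothing about a generic quadratic problem.

The natural test case is the Sherrington–Kirkpatrick (SK) model. At fixed depth, the limiting energy of QAOA is known [3, 4] and is described by one spin coupled to bosons [5, 6]. Finite-size corrections are studied in [6, 7]. This energy was recently shown to approach the optimum as the depth grows, with no bound on the depth required [8]. Using a replica-symmetric calculation at small fixed depths, Dupont and Sundar [9] found that independent samples are uncorrelated, and they asked when correlations appear.

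Rigorous limitations on random instances are confined to shallow circuits. They reach logarithmic depth on sparse graphs [10], and constant depth [11] or depth $o(\log\log n)$ [12] on dense higher-order models. They also use an overlap gap, which is not available for the SK model. Polynomial lower bounds are known when the transverse field is replaced by a Grover mixer [13].

In this paper we show that QAOA on the SK model is flat up to polynomial depth. Two independent samples are nearly orthogonal, and a sample is nearly orthogonal to any given string, except with probability exponentially small in a power of $n$. To our knowledge this is the first limitation of standard QAOA on a random optimization problem at polynomial depth. We also show that, up to almost logarithmic depth, CVaR and the mean agree to leading order at all angles.

Errors in the spin–boson recursion can be amplified at every layer, so we do not try to follow its solution. We instead bound the circuit by its *approximate* solutions, whatever they are. We then show that no approximate solution can correlate two copies of the circuit.

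Section 2 fixes the setting and Section 3 states the results. Section 4 introduces the reduction to a single site. Section 5 applies it to two copies, and Section 6 to CVaR. Section 7 concludes. The two main technical proofs are in the appendices.

## 2 Quantum Approximate Optimization Algorithm

We minimize
$$H(z)=\frac1{\sqrt n}\sum_{i<j}J_{ij}z_iz_j,\qquad z\in\{\pm1\}^n,\quad n\ge2,$$
and write $E_0=\min_zH(z)$. The couplings are independent and identically distributed. Their law is symmetric, with variance one and $\mathbb E\cosh J_{12}<\infty$. This covers Gaussian and $\pm1$ couplings. The positive constants $c,C$ depend only on this law and may change from line to line. The symbol $\mathbb E$ averages over $J$, and $\Pr$ refers to measurement outcomes.

The depth-$p$ state is
$$\psi=e^{-i\beta_p\sum_iX_i}e^{-i\gamma_pH}\cdots e^{-i\beta_1\sum_iX_i}e^{-i\gamma_1H}|+\rangle^{\otimes n}.$$
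For $\Gamma\ge1$, we call the angles *$\Gamma$-bounded* if $\sum_a|\gamma_a|\le\Gamma$. The mixer angles are unrestricted. In this normalization, optimized schedules have $\gamma_a$ of order one [4, 5], so $\Gamma=O(p)$.

If $F$ is the distribution function of the sampled cost, then
$$\mathrm{CVaR}_\alpha=\frac1\alpha\int_0^\alpha F^{-1}(u)\,du,\qquad 0<\alpha\le1 .$$
The mean is $\mathrm{CVaR}_1$.

## 3 On the flatness of QAOA

Throughout, let $\Lambda=p^9\Gamma^{16}$.

**Theorem 3.1.** *Let $0<r\le1$, and assume*
$$nr^2/\Lambda\ \ge\ C\,(p^2\log n+\Gamma^4).\tag{1}$$
*With probability at least $1-e^{-cnr^2/\Lambda}$ over $J$, the following hold simultaneously for all $\Gamma$-bounded angles.*

*(a) Two independent samples satisfy $\Pr(|z\cdot z'|\ge rn)\le e^{-cnr^2/\Lambda}$.*

*(b) Every $x\in\{\pm1\}^n$ satisfies $\Pr(|z\cdot x|\ge\sqrt{2r}\,n)\le e^{-cnr^2/\Lambda}$.*

*In particular, taking $r=1/2$ gives $\max_x|\langle x|\psi\rangle|^2\le e^{-cn/\Lambda}$.*

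Both the angles and the string $x$ may depend on the instance. If $\Gamma=O(p)$ and $p\le n^{1/30}$, the optimum is thus sampled with probability at most $\exp(-cn^{1/6})$, however the circuit was trained. By (b), postprocessing that flips at most $0.49n$ bits does not change this conclusion, apart from the constant.

Nearly optimal strings are also out of reach.

**Corollary 3.2.** *Let $J$ be Gaussian and assume (1) with $r=1/2$. Let $0<\eta<1$ and $\epsilon=c\eta^2\Lambda^{-3}$. With probability at least $1-\eta-e^{-cn/\Lambda}$, all $\Gamma$-bounded angles satisfy*
$$\Pr(H\le E_0+\epsilon n)\le e^{-cn/\Lambda}.$$
*Consequently $\mathrm{CVaR}_\alpha\ge E_0+\epsilon n/2$ for all $\alpha\ge2e^{-cn/\Lambda}$.*

Reaching residual energy $\epsilon$ per spin therefore requires $p\Gamma\ge\epsilon^{-\Omega(1)}$. This is a quantitative converse to [8].

At smaller depths, the tail offers no leading-order gain over the mean.

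**Theorem 3.3.** *Let $J$ be Gaussian and $\Xi=(4\Gamma)^{4p+6}$. Let $0<t\le1$ satisfy $nt^2/\Xi\ge Cp^2\log n$. With probability at least $1-e^{-cnt^2/\Xi}$, all $\Gamma$-bounded angles and all $\alpha\ge e^{-cnt^2/\Xi}$ satisfy*
$$0\le\mathrm{CVaR}_1-\mathrm{CVaR}_\alpha\le tn .$$

For $\Gamma=O(p)$ this reaches depth $c\log n/\log\log n$. The proof gives Gaussian concentration of the sampled energy, jointly over the instance and the measurement, as asked for in [12].

Neither parameter can be removed from Theorem 3.1. By [8], a fixed depth attains mean residual energy $\epsilon$ per spin. By Proposition 6.1 below, there are only $e^{O(\epsilon^{1/3})n}$ strings within $O(\epsilon n)$ of the optimum. The flatness exponent must therefore tend to zero as the depth grows. The next statement shows that a bound on the angles is needed as well, so counting parameters alone cannot explain flatness.

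**Proposition 3.4.** *For Gaussian $J$ and $p=1$, almost surely the supremum over all angles of the probability of sampling an optimum is at least $1/2$.*

*Proof.* Let $x$ be optimal. The couplings are almost surely rationally independent. By Kronecker's theorem, $e^{-i\gamma H}$ comes arbitrarily close to $\exp(-\frac{i\pi}4\sum_{j\ge2}x_jZ_1Z_j)$. Given the value $z_1$ of the first qubit, this gate puts qubit $j$ in the $Y$ eigenstate with eigenvalue $z_1x_j$. The mixer with $\beta=\pi/4$ turns these into $Z$ eigenstates and makes the first bit uniform. The outcome is $\pm x$ with probability $1/2$. ∎

## 4 Reduction to a single site

A *site* is a finite-dimensional Hilbert space with a unit vector $\varphi_0$ and Hermitian operators $Z_1,\dots,Z_m$ satisfying $Z_a^2=I$. Fix real $\gamma_1,\dots,\gamma_m$, and write $\gamma$ for their diagonal matrix. For $s\in\{\pm1\}^m$, put
$$v(s)=\frac{I+s_mZ_m}2\cdots\frac{I+s_1Z_1}2\,\varphi_0 .$$
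Let $S\in\{\pm1\}^{n\times m}$ have rows $s_i$ and columns $S_a$. For a function $f(S)$, define
$$\Psi_J[f]=\sum_Sf(S)\,e^{-i\sum_a\gamma_aH(S_a)}\bigotimes_{i=1}^nv(s_i).$$
Then $\Psi_J[1]=e^{-i\gamma_mH(Z_m)}\cdots e^{-i\gamma_1H(Z_1)}\varphi_0^{\otimes n}$, where $H(Z_a)$ uses one copy of $Z_a$ on each site.

QAOA has this form with $m=q:=p+1$ and $\gamma_q=0$. Take $\varphi_0=|+\rangle$ and
$$Z_a=e^{i(\beta_1+\dots+\beta_{a-1})X}Ze^{-i(\beta_1+\dots+\beta_{a-1})X}.$$
The output is obtained by measuring $Z_q$ on every site.

We next couple one site to bosons, as in [5, 6], but with an arbitrary bath. Inner products are antilinear in the first argument. The exponential vectors of Fock space satisfy $\langle\mathsf e(x),\mathsf e(y)\rangle=e^{\langle x,y\rangle}$. The unitary displacement operators act by
$$W(t)\mathsf e(x)=e^{-|t|^2/2-\langle t,x\rangle}\mathsf e(x+t).$$
For a Hermitian matrix $K$, let $K^>$ be the complex symmetric matrix that agrees with $K$ on and below the diagonal. Given $K\succeq0$, choose $t_a\in\mathbb C^m$ with $\langle t_a,t_b\rangle=K_{ab}$. Starting from $\Omega=\varphi_0\otimes\mathsf e(0)$, apply in order the unitaries $U_a$ that displace the bosons by $Z_at_a$. The resulting state is $\varphi_K[1]$, where
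$$\varphi_K[f]=\sum_sf(s)\,e^{-\frac12s^TK^>s}\,v(s)\otimes\mathsf e\Big(\sum_as_at_a\Big).\tag{2}$$
A monomial $f$ inserts some of the $Z_a$ into this circuit, so it gives a unit vector. We extend the notation linearly to $\varphi_K^{\otimes n}[f(S)]$.

Let $Z(a)=(U_{a-1}\cdots U_1)^\dagger Z_a(U_{a-1}\cdots U_1)$. Define the correlation matrix and the *defect* by
$$G_{ab}(K)=\langle Z(a)\Omega,Z(b)\Omega\rangle,\qquad \mathrm{def}(K)=\|K-\gamma G(K)\gamma\|_1 .$$
Here $\|\cdot\|_1$ is the sum of the absolute values of the entries of a matrix, or of the coefficients of a multilinear polynomial. On polynomials it is submultiplicative. The infinite-size recursion of [5, 6] is the equation $\mathrm{def}(K)=0$.

We use the forward–backward notation of Keldysh [14]. Put $\omega=(s,s')$ and $\tau=\mathrm{diag}(I,-I)$, and for Hermitian $K$ put
$$\widehat K=\begin{pmatrix}K^>&K^T\\K&\overline{K^>}\end{pmatrix},\qquad
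\langle F\rangle_K=\sum_{s,s'}F(s,s')\,\langle v(s'),v(s)\rangle\,e^{-\frac12\omega^T\tau\widehat K\tau\omega}.\tag{3}$$
By (2), $\langle\overline{f'(s')}f(s)\rangle_K=\langle\varphi_K[f'],\varphi_K[f]\rangle$. Hence $\langle\omega\omega^T\rangle_K=\widehat G(K)$.

**Lemma 4.1.** *Let $K,K'\succeq0$.*

*(i) $|\langle F\rangle_K|\le\|F\|_1$.*

*(ii) $G_{ab}$ depends only on the entries of $K$ with both indices below $\max(a,b)$. Moreover, $|G_{ab}(K)-G_{ab}(K')|\le2\|K-K'\|_1$, where the norm may be restricted to those entries.*

*(iii) For every function $u(s)$,*
$$\|\varphi_K[e^u]\|\le\exp\big(\mathrm{Re}\langle u\rangle_K+4\|u\|_1^2\big).$$
*If $e^u$ is multiplied by a monomial, the bound holds with an extra factor $e^{1/4}$.*

*Proof.* Part (i) holds because monomials give unit vectors. The first claim in (ii) follows from the definition of $Z(a)$. For the second, differentiate (3) along the segment from $K$ to $K'$ and use (i).

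For (iii), let $\ell=\|u\|_1$ and $w=\mathrm{Re}\langle u\rangle_K\ge-\ell$. Expanding the exponentials gives
$$\|\varphi_K[e^u]\|^2\le1+2w+(e^{2\ell}-1-2\ell).$$
This is at most $e^{2w+4\ell^2}$ when $\ell\le1/2$. With or without a monomial, the norm is also at most $e^\ell\le e^{w+2\ell}$. Finally, $2\ell\le4\ell^2$ when $\ell\ge1/2$, and $2\ell\le4\ell^2+1/4$ always. ∎

The following inequality is our main tool. Its proof is in Appendix A.

**Theorem 4.2.** *Let $J$ be Gaussian and $\Gamma\ge\max(1,\sum_a|\gamma_a|)$. For every $f$ that does not depend on $J$,*
$$\mathbb E\|\Psi_J[f]\|^2\le(nm\Gamma)^{Cm^2}\sup\ e^{-50n\varepsilon^2}\Big\|\varphi_K^{\otimes n}\Big[f(S)\prod_ie^{h(s_i)}\Big]\Big\|^2 .$$
*The supremum is over $\varepsilon\ge0$, matrices $K\succeq0$ and functions $h(s)$ such that*
$$\mathrm{def}(K)\le100\Gamma^2\varepsilon,\qquad\langle h\rangle_K=0,\qquad\|h\|_1\le\varepsilon .$$

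In words, a rare event of the circuit must be explained by independent sites in some bath, and a bath with a large defect is exponentially penalized. The statement is modelled on the postselection technique [15], in which a symmetric state is dominated by product states. The important feature here is that the logarithm of the prefactor is polynomial in the depth.

## 5 Analysis of two copies

Two runs on the same instance form one circuit with two qubits per site and $m=2q$. Steps $1,\dots,q$ act on the first qubit, and steps $q+1,\dots,2q$ act on the second. The total angle is at most $2\Gamma$. An approximate solution of the recursion cannot correlate the two outputs.

**Proposition 5.1.** *For the two-copy circuit with $\Gamma$-bounded angles, every $K\succeq0$ satisfies*
$$|G_{2q,q}(K)|\le Cp^{9/2}\Gamma^6\,\mathrm{def}(K).$$

The proof is in Appendix B. The reason behind it is that the one-boson component of a unit vector has norm at most one. This makes the response matrix a contraction, so its powers cannot grow exponentially.

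To handle trained angles, cover the $\Gamma$-bounded angles, with $\beta\in[0,2\pi]^p$, by cubes of side $n^{-4}$. In each cube, take the product grid with $n$ Chebyshev nodes per axis. For $p,\Gamma\le n$ there are at most $n^{Cp}$ grid points in total, and they are $2\Gamma$-bounded.

**Lemma 5.2.** *Let $n$ be large and $p\le n$. With probability at least $1-e^{-n}$ we have $\|H\|\le n^2$. On this event, for $k\in\{1,2\}$, every projector $\Pi$ and all angles in a cube,*
$$\|\Pi\psi^{\otimes k}\|\le n^{2p}\max_{\text{grid of the cube}}\|\Pi\psi^{\otimes k}\|+e^{-n}.$$

*Proof.* The first claim is Markov's inequality applied to $\exp\sum|J_{ij}|$. Each of the $2p$ layers acting on $k$ copies has a generator of norm at most $2n^2$. Replace each layer by its Lagrange interpolant in its own angle. The error per layer is at most $2(2/n^2)^n$, and the absolute values of the interpolation weights sum to at most $n$. Multiplying out the layers proves the bound. ∎

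*Proof of Theorem 3.1.* First fix the angles and let $J$ be Gaussian. For real $\theta$, take $f=\exp(\frac\theta2\sum_is_{i,q}s_{i,2q})$. The operators $Z_q$ and $Z_{2q}$ commute with all later steps, so $\|\Psi_J[f]\|^2$ is the measurement average of $e^{\theta z\cdot z'}$.

Apply Theorem 4.2, and then Lemma 4.1(iii) with $u=h+\frac\theta2s_qs_{2q}$. By Proposition 5.1, the exponent per site is at most
$$|\theta|\,|G_{2q,q}|+16\varepsilon^2+4\theta^2-50\varepsilon^2\le C\sqrt\Lambda\,|\theta|\varepsilon-34\varepsilon^2+4\theta^2\le C\Lambda\theta^2 .$$
Condition (1) implies $p,\Gamma\le n$. Therefore
$$\mathbb E\|\Psi_J[f]\|^2\le n^{Cp^2}e^{Cn\Lambda\theta^2}.\tag{4}$$

Now consider a general coupling law. Averaging over $J$ multiplies the $(S,S')$ term of $\|\Psi_J[f]\|^2$ by $\prod_{i<j}\mathbb E\cos(J_{ij}x_{ij})$, where
$$x_{ij}=n^{-1/2}\sum_a\gamma_a(s_{ia}s_{ja}-s'_{ia}s'_{ja}).$$
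This is the Gaussian factor times $\prod_{i<j}\varrho(x_{ij})$, with
$$\varrho(x)=e^{x^2/2}\,\mathbb E\cos(J_{12}x)=1+\sum_{k\ge4}\varrho_kx^k,\qquad\sum_k|\varrho_k|\le C .$$
Since $\|x_{ij}\|_1\le4\Gamma/\sqrt n\le1$, we have $\|\varrho(x_{ij})-1\|_1\le C\Gamma^4/n^2$.

Expand the product into monomials. A term using $k$ nontrivial factors is a coefficient times a Gaussian average $\mathbb E\langle\Psi_J[f\chi'],\Psi_J[f\chi]\rangle$, where the monomials $\chi,\chi'$ involve at most $2k$ sites. By Cauchy–Schwarz and the last claim of Lemma 4.1(iii), this average is at most $e^k$ times the right side of (4) in modulus. Thus (4) holds with the additional factor $(1+C\Gamma^4/n^2)^{n^2/2}\le e^{C\Gamma^4}$.

Chernoff's bound now gives
$$\mathbb E\Pr(|z\cdot z'|\ge rn)\le\exp\big(Cp^2\log n+C\Gamma^4-cnr^2/\Lambda\big).$$
Apply Markov's inequality at each grid point, take a union bound, and use Lemma 5.2. Condition (1) absorbs all the prefactors. This proves (a).

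For (b), let $\pi=\Pr(|z\cdot x|\ge\sqrt{2r}\,n)$, and condition both samples on this event. Let $M$ be the conditional mean of $zz^T/n$. The conditional mean of $(z\cdot z'/n)^2$ is
$$\operatorname{tr}M^2\ge(x^TMx/n)^2\ge4r^2 .$$
So $|z\cdot z'|\ge rn$ has conditional probability at least $3r^2$. Part (a) gives $3r^2\pi^2\le e^{-cnr^2/\Lambda}$, and (1) absorbs the factor $r^{-2}\le n$. ∎

## 6 Analysis of CVaR optimization

In this section $J$ is Gaussian. We first count nearly optimal strings, by a standard low-temperature entropy argument in the spirit of [16].

**Proposition 6.1.** *For $b\ge2$, let $\mathcal X_b=\log\big(\frac12\sum_ze^{-b(H(z)-E_0)}\big)$. Then $\mathcal X_b\ge0$ and $\mathbb E\mathcal X_b\le2n/\sqrt b$. At most $2e^{\mathcal X_b+b\epsilon n}$ strings satisfy $H\le E_0+\epsilon n$.*

*Proof.* Nonnegativity follows from $H(z)=H(-z)$, and the counting claim is immediate.

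Let $z,z'$ be independent Gibbs samples at inverse temperature $b$, and let $\rho=z\cdot z'/n$. Write $\langle\cdot\rangle$ for the Gibbs average. Gaussian integration by parts gives
$$\tfrac{bn}2\,\mathbb E\langle1-\rho^2\rangle=\mathbb E\langle-H\rangle\le\mathbb E(-E_0)\le n .$$
Hence $z$ differs from the nearer of $\pm z'$ in an expected fraction at most $1/b$ of the coordinates. Condition on $z'$ and on that sign. By subadditivity and concavity, the expected Gibbs entropy is at most $\log2+n\,h_2(1/b)$, where $h_2(x)\le2\sqrt x$ is the binary entropy. The Gibbs entropy is at least $\mathcal X_b+\log2$. ∎

*Proof of Corollary 3.2.* Theorem 3.1 bounds the probability of each string by $e^{-c_0n/\Lambda}$, for some $0<c_0\le1$. Take
$$b=\Big(\frac{16\Lambda}{c_0\eta}\Big)^2,\qquad\epsilon=\frac{c_0}{8\Lambda b}.$$
By Markov's inequality, $\mathcal X_b\le c_0n/(8\Lambda)$ with probability at least $1-\eta$. On this event at most $2e^{c_0n/(4\Lambda)}$ strings have $H\le E_0+\epsilon n$. Summing their probabilities proves the first claim. For the stated values of $\alpha$, at least half of the lower $\alpha$-tail then lies above $E_0+\epsilon n$. ∎

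*Proof of Theorem 3.3.* Use one copy, so that $m=p+1$. Only terms with $S_m=S'_m$ contribute to an expectation in the final state. Performing the Gaussian average gives
$$\mathbb E\langle\psi|e^{\theta H}|\psi\rangle=e^{\theta^2(n-1)/4}\,\mathbb E\|\Psi_J[f]\|^2,\qquad
f=\exp\Big(-\frac{i\theta}{2n}\sum_{a\le p}\gamma_a(S_a\cdot S_m)^2\Big).$$

Fix $K,h,\varepsilon$ as in Theorem 4.2. Put $\xi_a(s)=s_as_m-G_{ma}$, so that $\langle\xi_a\rangle_K=0$ and $\|\xi_a\|_1\le2$. With $w$ a standard Gaussian vector in $\mathbb R^p$,
$$f=e^{-\frac{i\theta n}2\sum_a\gamma_aG_{ma}^2}\ \mathbb E_w\prod_i\exp\sum_a\Big(-i\theta\gamma_aG_{ma}+w_a\sqrt{-i\theta\gamma_a/n}\Big)\xi_a(s_i).$$
Let $V(K)=\sum_a\gamma_a\,\mathrm{Im}(G_{ma}^2)$. For $|\theta|\le1/(200\Gamma)$, Lemma 4.1(iii) gives
$$\begin{aligned}\Big\|\varphi_K^{\otimes n}\Big[f\prod_ie^{h(s_i)}\Big]\Big\|&\le e^{n\theta V(K)/2}\,\mathbb E_w\,e^{12n\varepsilon^2+48n\theta^2\Gamma^2+48|\theta|\Gamma|w|^2}\\&\le2^p\,e^{n(\theta V(K)/2+12\varepsilon^2+48\theta^2\Gamma^2)}.\end{aligned}$$

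By Lemma 4.1(ii), the equation $K=\gamma G(K)\gamma$ has a unique solution $K_*\succeq0$, built one row at a time. Let $d_a$ be the $\ell_1$ norm of the leading $a\times a$ block of $K-K_*$. The same lemma gives $d_a\le\mathrm{def}(K)+2\Gamma^2d_{a-1}$. Hence
$$|V(K)-V(K_*)|\le4\Gamma d_p\le400\Gamma^3(3\Gamma^2)^p\varepsilon .$$
Insert these bounds into Theorem 4.2, maximize over $\varepsilon$, and apply Chernoff's bound with $\theta=\pm ct/\Xi$. For all $2\Gamma$-bounded angles we obtain
$$\mathbb E\Pr\big(|H-nV(K_*)|>tn\big)\le n^{Cp^2}e^{-cnt^2/\Xi}.\tag{5}$$

By Markov's inequality and a union bound, with the stated probability every grid state has its energy in its own window except with probability $e^{-cnt^2/\Xi}$. We may also assume $\|H\|\le n^2$. Two states from the same cube then differ in norm by at most $2p/n^2$, so their windows intersect.

Each cube therefore has a common window of radius $3tn$. By Lemma 5.2, every state of the cube lies in that window except with probability $\delta=e^{-cnt^2/\Xi}$, after reducing $c$. For $\alpha\ge\sqrt\delta$, including $\alpha=1$, $\mathrm{CVaR}_\alpha$ is within $3tn+Cn^2\sqrt\delta\le4tn$ of the center of the window. Rescaling $t$ completes the proof. ∎

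## 7 Conclusions

The flatness observed in [2] is a property of QAOA on typical SK instances, and it persists to polynomial depth. No choice of training objective can remove it.

We have not optimized the exponents, and they are probably far from the truth. The numerical data in [9] suggest that correlations between samples appear near depth $n^{2/3}$. Our results do not cover qubit-dependent angles, strong linear terms in the cost, or continuous-time annealing.

## Appendix A: Proof of Theorem 4.2

We write the averaged squared norm as an integral of product vectors. We then move the contour so that these vectors are close to unitary evolutions. Noncompact deformations of Hubbard–Stratonovich contours go back to [17]; see also [18]. The argument here does not use those results.

In this appendix $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the operator or Hilbert space norm. Let $g=\mathrm{diag}(\sqrt{\gamma_a})$. Each $g_a$ is real or imaginary, so $\bar g_a=\eta_ag_a$ with $\eta_a=\pm1$.

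**Step 1: an integral representation.** Put $\zeta=Sg$ and $Q=\zeta\zeta^T=S\gamma S^T$, and define $\zeta',Q'$ from $S'$ in the same way. The matrix $Q-Q'$ has zero diagonal. Averaging over $J$ therefore multiplies the $(S,S')$ term of $\|\Psi_J[f]\|^2$ by
$$\exp\Big(-\frac{\operatorname{tr}Q^2}{4n}-\frac{\operatorname{tr}Q'^2}{4n}+\frac{\operatorname{tr}QQ'}{2n}\Big).$$
We have $\operatorname{tr}QQ'=\sum_{a,b}(\zeta^T\bar\zeta')_{ab}^2$. If $Y$ is an $m\times m$ matrix with independent $N(0,1/n)$ entries, then
$$e^{\operatorname{tr}QQ'/2n}=\mathbb E_Ye^{\operatorname{tr}(Y^T\zeta^T\bar\zeta')}.$$
Write $Y=O\sigma O'^T$. Here $\sigma$ is the diagonal matrix of singular values, and $O,O'$ are Haar distributed on $O(m)$, independent of each other and of $\sigma$. The last exponent equals $\langle\zeta'O'\sigma^{1/2},\zeta O\sigma^{1/2}\rangle$. It follows that
$$\mathbb E\|\Psi_J[f]\|^2=\mathbb E_\sigma\|\Phi_\sigma\|^2,\tag{6}$$
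where
$$\Phi_\sigma=\sum_Sf(S)\,e^{-\operatorname{tr}Q^2/4n}\bigotimes_iv(s_i)\otimes\int\mathsf e(SgO\sigma^{1/2})\,dO .$$

Increasing the entries of $\sigma$ cannot decrease $\|\Phi_\sigma\|$. Indeed, $\mathsf e(x)\mapsto\mathsf e(xD)$ extends to a contraction on Fock space whenever $\|D\|\le1$. Until the last step we assume $\sigma\succeq n^{-1/2}I$.

Next use $\operatorname{tr}Q^2=\operatorname{tr}(\zeta^T\zeta)^2$, and a Gaussian integral over real symmetric matrices $T$. This gives
$$\Phi_\sigma=c_1\iint F(O,iT)\,dO\,dT,$$
where $c_1\le n^{m^2}$ normalizes $e^{-n|T|^2/4}dT$, and
$$F(O,\Theta)=e^{\frac n4\operatorname{tr}\Theta^2}\sum_Sf(S)\bigotimes_i\Big[e^{-\frac12s_i^Tg\Theta gs_i}\,v(s_i)\otimes\mathsf e\Big(\sum_as_{ia}t_a\Big)\Big].\tag{7}$$
Here $t_a$ is row $a$ of $gO\sigma^{1/2}$. The function $F$ is holomorphic on $O(m,\mathbb C)\times\mathrm{Sym}_m(\mathbb C)$, a complex manifold of dimension $m^2$. The measure $dO\,dT$ is the restriction of a left-invariant holomorphic form $\mathrm{vol}$ of top degree. Thus $F\,\mathrm{vol}$ is closed.

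**Step 2: the new contour.** Let $O_0\in O(m)$ and let $T$ be real symmetric, with diagonal $y$. Let $B$ be the real antisymmetric matrix with $B_{ab}=\eta_aT_{ab}$ for $a>b$. Put $\sigma_0=O_0\sigma O_0^T$ and
$$O=e^{-iB/2}O_0,\qquad L=\bar O\sigma O^T=e^{iB/2}\sigma_0e^{iB/2}.$$
The Gram matrix of the $t_a$ is then $K=\bar gLg$. Define a symmetric matrix $\Theta_0$ by
$$(\Theta_0)_{ab}=\eta_aL_{ab}\quad(a>b),\qquad(\Theta_0)_{aa}=\eta_aL_{aa}+iy_a .$$
Then $g\Theta_0g=K^>+i\,\mathrm{diag}(\gamma_ay_a)$. So at $(O,\Theta_0)$ the bracket in (7) is the summand of (2), up to a phase independent of $s_i$.

The key identity follows from $O^TO=I$:
$$\mathrm{Re}\operatorname{tr}\Theta_0^2=\operatorname{tr}LL^T-|y|^2=|\sigma|^2-|y|^2 .\tag{8}$$
We also need the bounds
$$|\Theta_0|\ge\max\{|\sigma|,\ n^{-1/2}e^{\|B\|}\},\qquad\operatorname{tr}(T\,\mathrm{Im}\,\Theta_0)\ge n^{-1/2}|T|^2 .\tag{9}$$
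The first follows from $|\Theta_0|\ge|L|$, from $|L|^2\ge\operatorname{tr}LL^T$, and from $L\succeq n^{-1/2}e^{iB}$.

The second is a coercivity estimate of Kempf–Ness type [19]. The matrix $\mathsf h=iB$ is Hermitian, $\mathsf h\cosh\mathsf h$ is antisymmetric, and $\mathsf h\sinh\mathsf h\succeq\mathsf h^2$. Therefore
$$\operatorname{tr}(T\,\mathrm{Im}\,\Theta_0)-|y|^2=\operatorname{tr}(\mathsf hL)=\operatorname{tr}(\sigma_0\mathsf h\sinh\mathsf h)\ge n^{-1/2}|B|^2 .$$
Since $|T|^2=|B|^2+|y|^2$, this proves (9).

Finally, shift $\Theta_0$ in a direction of descent. Set
$$\mathcal E=\Theta_0-gG(K)^>g,\qquad\kappa=\frac1{100\Gamma^2},\qquad\Theta_1=\Theta_0-\kappa\bar{\mathcal E}.$$
The new contour is $(O_0,T)\mapsto(O,\Theta_1)$. Note that $|gG^>g|\le\Gamma$.

**Step 3: the deformation is valid.** In this step only, constants may depend on everything except $O_0$, $T$ and the homotopy parameter. By (7), at any point $(\tilde O,\Theta)$,
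$$\|F(\tilde O,\Theta)\|\le C\exp\Big(\frac n4\mathrm{Re}\operatorname{tr}\Theta^2+C|\Theta|+C\|\tilde O\|^2\Big).$$
The matrix $\Theta_1$ differs from $(1-\kappa)\,\mathrm{Re}\,\Theta_0+i(1+\kappa)\,\mathrm{Im}\,\Theta_0$ by at most $1$ in norm. So (8) gives
$$\mathrm{Re}\operatorname{tr}\Theta_1^2\le-2\kappa|\Theta_0|^2+C(1+|\Theta_0|).$$

We return to the original contour in three stages.

1. Keep $\Theta_1$ fixed and move $O$ to $O_0$ along $e^{-i\lambda B/2}O_0$. The squared norm of this matrix is at most $e^{\|B\|}\le\sqrt n\,|\Theta_0|$.
2. Scale $\mathrm{Re}\,\Theta_1$ to zero. This increases neither $\mathrm{Re}\operatorname{tr}\Theta^2$ nor $|\Theta|$.
3. Move $i\,\mathrm{Im}\,\Theta_1$ linearly to $iT$. By (9), the imaginary part has norm at least $n^{-1/2}|T|-1$ throughout.

Since $|\Theta_0|\ge n^{-1/2}|T|$, we have $\|F\|\le Ce^{-c|T|^2}$ in every stage. The first derivatives of the homotopy are at most $Ce^{C|T|}$, where Lemma 4.1(ii) controls the derivative of $G$. Apply Stokes' theorem on $[0,1]\times O(m)\times\{|T|\le\rho\}$. The lateral boundary term vanishes as $\rho\to\infty$. Hence $\Phi_\sigma$ is $c_1$ times the integral of $F\,\mathrm{vol}$ over the new contour.

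**Step 4: the integrand.** Let
$$\varepsilon=\kappa\Gamma|\mathcal E|,\qquad u(s)=\tfrac\kappa2s^Tg\bar{\mathcal E}gs,\qquad h=u-\langle u\rangle_K .$$
By Cauchy–Schwarz, $\|u\|_1\le\varepsilon/2$, and so $\|h\|_1\le\varepsilon$. We also have
$$g\mathcal Eg=(K-\gamma G\gamma)^>+i\,\mathrm{diag}(\gamma_ay_a).$$
This gives $\mathrm{def}(K)\le\Gamma|\mathcal E|=100\Gamma^2\varepsilon$. Thus $(\varepsilon,K,h)$ is admissible in the supremum of the theorem, which we denote by $\mathcal S$.

Using $\langle ss^T\rangle_K=G^>$ and (8),
$$\mathrm{Re}\Big(\tfrac14\operatorname{tr}\Theta_1^2+\langle u\rangle_K\Big)\le\frac{|\sigma|^2}4-\frac\kappa2|\mathcal E|^2+\frac{\kappa^2}4|\mathcal E|^2\le\frac{|\sigma|^2}4-49\varepsilon^2 .$$
It follows that
$$\|F(O,\Theta_1)\|\le\mathcal S^{1/2}e^{n|\sigma|^2/4}e^{-24n\varepsilon^2}\le2\,\mathcal S^{1/2}e^{n|\sigma|^2/4}e^{-|\Theta_0|^2/(1000\Gamma^2)}.\tag{10}$$
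The last inequality uses $n\ge1$ and $|\mathcal E|\ge|\Theta_0|-\Gamma$.

**Step 5: the integral.** The density of $\mathrm{vol}$ on the new contour, relative to $dO_0\,dT$, is the determinant of the linear map
$$(O_0^{-1}dO_0,\ dT)\mapsto(O^{-1}dO,\ d\Theta_1).$$
On unit tangent vectors, $|O^{-1}dO|$ and $|dL|$ are at most $C(1+|\sigma|)e^{\|B\|}$. Lemma 4.1(ii) gives
$$\kappa\,|g\,dG^>g|\le2\kappa\Gamma\|dK\|_1\le2\kappa\Gamma^2|dL|\le|dL| .$$
By (9) and Hadamard's inequality, the density has modulus at most $(C\sqrt n(1+|\Theta_0|)^2)^{m^2}$.

Split the Gaussian factor in (10) into three equal parts. The first absorbs this density, at cost $(nm\Gamma)^{Cm^2}$. The second is integrable in $T$ at the same cost, because $|\Theta_0|\ge n^{-1/2}|T|$. For the third we use $|\Theta_0|\ge|\sigma|$. The result is
$$\|\Phi_\sigma\|^2\le(nm\Gamma)^{Cm^2}\,\mathcal S\,e^{n|\sigma|^2/2-c|\sigma|^2/\Gamma^2}.$$
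For general $\sigma$, raise each entry below $n^{-1/2}$ to $n^{-1/2}$. This costs a factor of at most $e^{m/2}$.

Now insert the bound into (6). Since $|\sigma|=|Y|$, the factor $e^{n|\sigma|^2/2}$ exactly cancels the exponential in the density of $Y$. What remains is
$$\Big(\frac n{2\pi}\Big)^{m^2/2}\int e^{-c|Y|^2/\Gamma^2}dY\le(n\Gamma)^{Cm^2}.$$
This proves the theorem. ∎

## Appendix B: Proof of Proposition 5.1

We first bound the response of one copy. The symbol $\gamma$ also denotes $\mathrm{diag}(\gamma,\gamma)$ when it acts on doubled indices.

**Lemma B.1.** *Consider a site with at most $q$ steps and $\sum_a|\gamma_a|\le\Gamma$. Suppose $\mathrm{def}(K)\le1/(16q^3)$, and let $P=\tau\gamma\widehat G(K)$. Then $P^{2q}=0$, and for $k\ge1$ every column of $P^k$ has $\ell_1$ norm at most $4q\Gamma$.*

*Proof.* Let $A$ be the strictly lower triangular part of $\mathrm{Im}\,G$, so that $\mathrm{Im}\,G=A-A^T$. Put $R=2A\gamma$ and $D=K-\gamma G\gamma$. Then $R^q=0$.

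*The response is almost a contraction.* Let $b(x)$ be the annihilation operator of a vector $x$. Its Heisenberg evolution up to step $a$ is $b(x)+\sum_{c<a}\langle x,t_c\rangle Z(c)$, and this commutes with $Z(a)$. Since $b(x)\Omega=0$,
$$\langle\Omega,b(x)Z(a)\Omega\rangle=\sum_{c<a}\langle x,t_c\rangle\,\langle\Omega,[Z(a),Z(c)]\Omega\rangle=\Big\langle x,\,2i\sum_cA_{ac}t_c\Big\rangle .$$
So the projection of $Z(a)\Omega$ onto $\varphi_0\otimes(\text{one boson})$ is $2i\sum_cA_{ac}t_c$. Projections decrease Gram matrices, and hence $4AKA^T\preceq G$. Equivalently,
$$RGR^T\preceq G-4ADA^T.\tag{11}$$

*A formula for the powers of $P$.* Define the Hermitian matrices
$$M_k=\sum_{j+l=k}R^jG(R^T)^l .$$
Because $AR^T=RA^T$, the imaginary part of this sum telescopes:
$$\mathrm{Im}\,M_k=R^kA-(R^kA)^T.\tag{12}$$
The matrix $R^kA$ is strictly lower triangular. Conjugating by $\frac1{\sqrt2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ therefore turns $\tau\gamma\widehat M_k$ into
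$$2\begin{pmatrix}i\gamma(R^kA)^T&0\\ \gamma\,\mathrm{Re}\,M_k&i\gamma R^kA\end{pmatrix}.$$
The case $k=0$ is $P$. Taking powers of this block triangular matrix, and using $2\gamma A^T=R^T$ and $(2\gamma A)^j\gamma=\gamma R^j$, gives
$$P^{k+1}=i^k\,\tau\gamma\widehat M_k.\tag{13}$$

*Bounding $M_k$.* Let $\nu_j$ be the largest diagonal entry of $R^jG(R^T)^j$. Then $\nu_0=1$, and $\nu_j=0$ for $j\ge q$. Since $G\succeq0$, the entries of $R^jG(R^T)^l$ are at most $\sqrt{\nu_j\nu_l}$ in modulus.

Suppose $\nu_0,\dots,\nu_k\le2$, with $k<q$. The entries of $M_k$ are then at most $2q$, and by (12) so are those of $R^kA$. Multiplying (11) by $R^k$ on the left and $(R^T)^k$ on the right gives
$$\nu_{k+1}\le\nu_k+16q^2\|D\|_1\le\nu_k+1/q .$$
By induction, all $\nu_j$ are at most $2$. Each $M_k$ has at most $q$ nonzero terms, so its entries are at most $2q$. Also $M_k=0$ for $k\ge2q-1$. The lemma follows from (13). ∎

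*Proof of Proposition 5.1.* Write $\delta=\mathrm{def}(K)$, and put
$$\delta_*=2^{-14}q^{-9/2}\Gamma^{-6},\qquad x_*=\frac1{16q^{3/2}\Gamma^2}.$$
We prove $|G_{2q,q}|\le\delta/\delta_*$. Since $|G_{2q,q}|\le1$, we may assume $\delta\le\delta_*$.

Keep all steps of the first copy and the first $b$ steps of the second, where $0\le b\le q$. By Lemma 4.1(ii), the truncated system has defect at most $\delta$. Let $N$ be the block of $\tau\widehat K\tau$ that couples the two copies, and let $x=x_b=\|N\|_1$. Let $K_1,K_2$ be the diagonal blocks of $K$, and let $G_1,G_2$ be the correlation matrices of the separate copies in these baths.

In (3), the weight is the product of the two separate weights and $\exp(-\omega_1^TN\omega_2)$. Each separate weight is even under $\omega_j\mapsto-\omega_j$, because $Xv(s)=v(-s)$. Expand the exponential, and use this parity together with Lemma 4.1(i). For $x\le1$ we obtain the following entrywise bounds.

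- The diagonal blocks of $G(K)$ differ from $G_1$ and $G_2$ by at most $\cosh x-1\le x^2$.
- The cross block of $\widehat G(K)$ is at most $\sinh x\le1.2x$ in modulus.
- The cross block of $\widehat G(K)$ differs from $-\widehat G_1N\widehat G_2$ by at most $\sinh x-x\le x^3$.

Suppose that $x\le x_*$. Then each separate copy has defect at most $\delta+\Gamma^2x^2\le1/(16q^3)$. Lemma B.1 applies to $P_j=\tau\gamma\widehat G_j$. The cross block of the relation $K=\gamma G\gamma+D$ gives
$$N=-P_1NP_2^T+N_0,\qquad\|N_0\|_1\le2\delta+4\Gamma^2x^3 .$$
Iterating yields $N=\sum_{k<2q}(-1)^kP_1^kN_0(P_2^T)^k$, and therefore
$$x\le32q^3\Gamma^2(2\delta+4\Gamma^2x^3)\le64q^3\Gamma^2\delta+x/2 .$$
We have shown that
$$x_b\le x_*\quad\Longrightarrow\quad x_b\le128q^3\Gamma^2\delta.\tag{14}$$

It remains to show that $x_b$ cannot jump past $x_*$. We use induction on $b$, starting from $x_0=0$. For $a\le q$, the entry $G_{a,q+b}$ does not depend on $t_{q+b}$. Setting that vector to zero shows that $|G_{a,q+b}|\le1.2x_{b-1}$. The new entries of $K$ then give
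$$x_b\le x_{b-1}+4.8\,\Gamma^2x_{b-1}+2\delta\le770\,q^3\Gamma^4\delta\le x_* .$$
So the conclusion of (14) holds for every $b$. Finally,
$$|G_{2q,q}|\le1.2x_q\le154\,q^3\Gamma^2\delta\le\delta/\delta_* .\qquad∎$$
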